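\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The worst case under sub-Gaussian concentration]{Random perturbation of symmetric and low rank matrices: The worst case under sub-Gaussian concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu and Wang improved the Weyl and Davis--Kahan bounds for random noise $E$ whose bilinear forms are concentrated. We ask how far such improvements can go when $\Prob(|u^\T Ev|>x)\le 2e^{-x^2/2}$ for all unit vectors $u,v$. For every real symmetric matrix $A$, the supremum of $\E\lambda_1(A+E)$ over symmetric noise of this kind equals
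\[ \min\big\{z+t:\ z>\lambda_1(A),\ t>0,\ \det\big(I+t(z-A)^{-1}\big)\le e^{t^2}\big\} \]
up to an absolute \emph{additive} constant. The lower bound comes from an explicit noise of rank at most two, with dependent entries. For symmetric noise with prefactor $4$ in place of $2$, the same formula locates, to the same accuracy, the gap below which no estimator can guarantee to find a leading eigenspace within angle $\pi/4$. For $n\times n$ matrices and noise that need not be symmetric, we find to leading order the worst top singular value when the rank is $o(n)$, and the worst rotation of the top singular vector when $\sigma_1\ge n$, the rank $r$ tends to infinity, and the gap is proportional to $\sqrt r$.
\end{abstract}

\maketitle

\section{Introduction}

A real $m\times n$ matrix $A$ of rank $r$ can be written as $A=\sum_{i\le r}\sigma_iu_iv_i^\T$. Here $\sigma_1\ge\dots\ge\sigma_r>0$ are its nonzero singular values, and the orthonormal systems $(u_i)$ and $(v_i)$ are its singular vectors. When $A$ is symmetric we also use its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Spectral methods in statistics and computer science rest on the leading terms of these decompositions, and they usually have to compute them from noisy data.

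\subsection{The perturbation problem}
Let $\sigma_i'$, $u_i'$, $v_i'$ be the singular values and vectors of $A+E$, and put $\delta:=\sigma_1-\sigma_2$. The theorems of Weyl and of Davis--Kahan--Wedin \cite{DK,We} give
\[ |\sigma_j'-\sigma_j|\le\|E\|,\qquad \sin\angle(v_1,v_1')\le 2\|E\|/\delta, \]
where $\|\cdot\|$ is the spectral norm and angles are taken in $[0,\pi/2]$. If nothing is known about $E$ except its norm, $2\times2$ examples show that these bounds are sharp.

\subsection{The random setting}
Suppose now that $E$ is random and that
\begin{equation}\label{eq:bern}
\Prob(|u^\T Ev|>x)\le 2e^{-x^2/2}\qquad\text{for all unit vectors $u,v$ and all $x>0$.}
\end{equation}
Matrices of independent random signs or standard Gaussians have this property. Building on \cite{V}, O'Rourke, Vu and Wang \cite{OVW} showed that it suffices to beat the classical bounds. With probability at least $1-\eps$, and with $C_0$ depending only on $\eps$,
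\begin{gather}
\sigma_j-C_0\sqrt j\le\sigma_j'\le\sigma_j+C_0\sqrt r+2\sqrt j\,\frac{\|E\|^2}{\sigma_j'}+j\,\frac{\|E\|^3}{\sigma_j'^2},\label{eq:ovw1}\\
\sin\angle(v_1,v_1')\le C_0\left(\frac{\sqrt r}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta}\right).\label{eq:ovw2}
\end{gather}
No independence is needed. They left the optimality of \eqref{eq:ovw2} open, and conjectured that the factors $\sqrt j$ and $j$ on the right of \eqref{eq:ovw1} can be dropped. We study optimality in a strong sense, in which constant factors count.

\begin{question}\label{q1}
Given $A$, how far can noise satisfying \eqref{eq:bern} raise its top eigenvalue or singular value?
\end{question}

\begin{question}\label{q2}
How large must a gap be to protect the leading vectors from all such noise?
\end{question}

One number occurs throughout. Let $h_0\approx1.121$ be the positive root of $e^{h^2}=1+2h^2$, and let
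\[ \kappa:=\min_{h>0}\frac{h}{1-e^{-h^2}}=h_0+\frac1{2h_0}\approx1.567. \]
The following is a simple consequence of our main result.

\begin{theorem}\label{thm:simple}
Let $A$ be an $m\times n$ matrix of rank $r$, let $1\le j\le r$, and let $E$ satisfy \eqref{eq:bern}. For every $\eps>0$ there is $C_0$, depending only on $\eps$, such that with probability at least $1-\eps$,
\[ \sigma_j-\kappa\sqrt j-C_0\le\sigma_j'\le\sigma_j+\kappa\sqrt{r-j+1}+\frac{m+n}{\sigma_j}+C_0. \]
The statement becomes false if $\kappa$ is replaced by a smaller number on either side.
\end{theorem}

In particular, the factors $\sqrt j$ and $j$ on the right of \eqref{eq:ovw1} are not needed when $\|E\|^2$ has order $m+n$.

\subsection{Preliminaries: The class of noise}
In \cite{OVW}, $E$ is called $(C_1,c_1,\gamma)$-concentrated if its bilinear forms have tails at most $C_1\exp(-c_1x^\gamma)$. We treat only the sub-Gaussian exponent $\gamma=2$. By scaling we may then take $c_1=1/2$.

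\begin{definition}
Let $C_1\ge1$. A random matrix $E$ is \emph{$C_1$-concentrated} if $\Prob(|u^\T Ev|>x)\le C_1e^{-x^2/2}$ for all unit vectors $u,v$ and all $x>0$.
\end{definition}

The letter $C$ denotes absolute constants. In asymptotic statements, $n\to\infty$ with $C_1$ fixed. We identify a scalar $z$ with $zI$, and write $\preceq$ for the semidefinite order and $P_V$ for the orthogonal projection onto $V$. The largest principal angle between subspaces of equal dimension is $\angle(V,V')$.

\section{Main results}

For a real symmetric matrix $A$, define
\begin{equation}\label{eq:Lambda}
\Lambda(A):=\min\Big\{z+t:\ z>\lambda_1(A),\ t>0,\ \det\big(I+t(z-A)^{-1}\big)\le e^{t^2}\Big\}.
\end{equation}
Our main theorem answers Question \ref{q1} for symmetric matrices, with no assumption on the rank, the gaps or the size of $A$.

\begin{theorem}\label{thm:main}
Let $A$ be a real symmetric $n\times n$ matrix.
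\begin{enumerate}[(i)]
\item For every symmetric $C_1$-concentrated $E$ and every $x>0$,
\[ \Prob\big(\lambda_1(A+E)>\Lambda(A)+2+x\big)\le12C_1e^{-x/3}. \]
\item There is a symmetric $2$-concentrated $E$, of rank at most two and norm at most $2\sqrt n$, such that with probability one
\[ \lambda_1(A+E)\ge\Lambda(A)-C. \]
\end{enumerate}
Consequently $\sup_E\E\lambda_1(A+E)=\Lambda(A)+O(1)$, uniformly in $n$ and $A$, where the supremum is over symmetric $E$ satisfying \eqref{eq:bern}.
\end{theorem}

\begin{example}\label{ex:zero}
For the $n\times n$ zero matrix, the substitution $t=h\sqrt n$ gives $\Lambda(0)=\kappa\sqrt n$. The GOE matrix whose quadratic forms are standard normal has top eigenvalue only $(\sqrt2+o(1))\sqrt n$, so it is not extremal.
\end{example}

We turn to Question \ref{q2}. Suppose $\lambda_j>\lambda_{j+1}$, and let $V$ and $V'$ be spanned by the first $j$ eigenvectors of $A$ and $A+E$. Define the \emph{reduced gap}
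\begin{equation}\label{eq:Delta}
\Delta_j:=-\Lambda(-A|_V)-\Lambda(A|_{V^\perp}).
\end{equation}
It depends only on the spectrum of $A$. With $\lambda_1$ in place of $\Lambda$, it would be the ordinary gap $\lambda_j-\lambda_{j+1}$.

\begin{theorem}\label{thm:gap}
Let $A$ be real symmetric with $\lambda_j>\lambda_{j+1}$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ there is $C_0=C_0(\eps,C_1)$ with the following property. If $\Delta_j\ge C_0$ and $E$ is symmetric and $C_1$-concentrated, then $\angle(V,V')<\pi/4$ with probability at least $1-\eps$.
\item If $\Delta_j\le-C$, there is a symmetric $4$-concentrated $E$ for which $\angle(V,V')=\pi/2$ with probability one.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:recovery} below shows that no other estimator of $V$ has a better threshold for the angle $\pi/4$.

In the next two results, neither $A$ nor $E$ has to be symmetric. The first gives the exact form of the term $\sqrt r/\delta$ in \eqref{eq:ovw2}. For $s\ge\kappa$, define $\vartheta(s)\in(0,\pi/4]$ by
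\begin{equation}\label{eq:theta}
\frac1{\sin^22\vartheta(s)}=\max_{h>0}\left(\frac sh-\frac1{e^{h^2}-1}\right).
\end{equation}
The right side is convex and strictly increasing in $s$, equals $1$ at $s=\kappa$, and is asymptotic to $s^2/4$. Thus $\vartheta$ is continuous, $\vartheta(\kappa)=\pi/4$, and $\vartheta(s)\sim1/s$ as $s\to\infty$.

\begin{theorem}\label{thm:angle}
Let $A$ be $n\times n$ of rank $r\to\infty$, with $\sigma_1\ge n$ and $\delta/\sqrt r\to s\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $s>\kappa$ and $E$ is $C_1$-concentrated, then $\angle(v_1,v_1')\le\vartheta(s)+o(1)$ with probability $1-o(1)$.
\item Suppose $\sigma_2=\dots=\sigma_r$. For large $n$ there is a $2$-concentrated $E$ such that, with probability one, $\angle(v_1,v_1')\ge\vartheta(s)-o(1)$ if $s>\kappa$, and $\angle(v_1,v_1')=\pi/2$ if $s<\kappa$.
\end{enumerate}
The same holds for the left singular vectors.
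\end{theorem}

So the worst angle jumps from $\pi/2$ to $\pi/4$ as $\delta$ passes $\kappa\sqrt r$.

Our last result concerns signals of size $\sqrt n$. Put
\begin{gather*}
F(h):=\frac{h^2}{1-e^{-h^2/2}},\\
\mathcal R:=\{(b,d):\ 0\le b\le1,\ d\ge0,\ b^2+dh\le F(h)\text{ for all }h>0\},\\
S(s):=\max_{(b,d)\in\mathcal R}\left\|\begin{pmatrix}s&b\\b&d\end{pmatrix}\right\|.
\end{gather*}

\begin{theorem}\label{thm:sing}
Let $A$ be $n\times n$ of rank $o(n)$.
\begin{enumerate}[(i)]
\item If $E$ is $C_1$-concentrated, then with probability $1-o(1)$ we have $\sigma_j'\le\sqrt n\,S(\sigma_j/\sqrt n)+o(\sqrt n)$ for all $j$.
\item For large $n$ there is a $1$-concentrated $E$ such that, with probability one, $\sigma_1'\ge\sqrt n\,S(\sigma_1/\sqrt n)-o(\sqrt n)$.
\end{enumerate}
\end{theorem}

For independent standard Gaussian entries and fixed rank, the limit of $\sigma_1'/\sqrt n$ is $2$ if $s=\sigma_1/\sqrt n\le1$, and $s+1/s$ if $s\ge1$ \cite{BGN}. The curve $S$ lies strictly above this one, because $\mathcal R$ contains $(0,\sqrt2\kappa)$ and $(1,\sqrt2)$; see Lemma \ref{lem:two}. That lemma also gives $S(0)=\sqrt2\kappa\approx2.216$. This is therefore the best asymptotic constant in the bound $\|E\|=O(\sqrt n)$ of \cite{OVW} for square $C_1$-concentrated matrices.

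\begin{remark}
The extremal noises have dependent entries, and their laws depend on $A$. They mark the limit of what can be deduced from concentration, and are not lower bounds for independent entries. For non-symmetric noise and general $A$ we obtain an upper bound (Section \ref{sec:tools}), but not the exact worst case.
\end{remark}

\subsection{Related results}
Upper bounds that refine or complement those of \cite{OVW} appear in \cite{EBW,TV,Wa}. For independent standard Gaussian entries, the third term of \eqref{eq:ovw2} was removed in \cite{OVW2}, at the cost of lower order factors; see also \cite{Wa}. Liu, Wang and Wang \cite{LWW} analyze the bias caused by unequal variances. Cai and Zhang \cite{CZ} prove lower bounds that are optimal in rate, for deterministic perturbations and for independent entries. For Gaussian noise that is sufficiently noncommutative, the spectrum of $A+E$ is governed by a free model \cite{BBH}, whose edge is given by Lehner's formula \cite{L}. One may view \eqref{eq:Lambda} as a worst case counterpart of that formula.

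Two works are closest to ours. The sub-Gaussian comparison theorem, in the non-centered form given by van Handel \cite[Theorem 1.3]{vH}, bounds $\E\lambda_1(A+E)$ for centered symmetric concentrated $E$ by the same quantity for a constant multiple of the GOE. This controls the displacement of $\lambda_1$ up to a constant \emph{factor}. The moment inequality of Dartois and McKenna \cite[Theorem 2.1]{DM} uses only moments of bilinear forms, and for $A=0$ it yields the upper bound in Theorem \ref{thm:sing}. Its constant is not sharp for independent Gaussian entries; our example shows that it is sharp for the concentrated class. We do not know of an earlier result that determines the worst case for every $A$, even to leading order.

The proof of Theorem \ref{thm:main}(i) uses the variational, or PAC-Bayesian, method with Gaussian measures, as developed for random matrices in \cite{CG,O,Z}. Our contribution there is a choice of covariances that loses only an additive constant. The main new ingredient of the paper is the construction in part (ii).

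\section{Overview and outline}

Let $(z,t)$ be optimal in \eqref{eq:Lambda}. For the upper bound, we test $E$ against a Gaussian vector with covariance $(z-A)^{-1}$. We compare it with a Gaussian vector of covariance $(z+t-A)^{-1}$, shifted along the top eigenvector of $A+E$. The determinant in \eqref{eq:Lambda} enters through the relative entropy of the two laws.

For the lower bound, we group the eigenvectors of $A$ into blocks and choose a random direction in each block. The noise is $(\mathbf a\mathbf b^\T+\mathbf b\mathbf a^\T)/t$, where $\mathbf a$ and $\mathbf b$ are combinations of these directions and of the top eigenvector. The difficulty is that \eqref{eq:bern} must hold at every level $x$, with no loss in the exponent. Level $x$ is controlled by the vectors $\mathbf a\pm(x/t)\mathbf b$. We take their coefficients from a tangent line to the concave function $\sqrt{c^2-1-2\log c}$, so that one inequality handles all levels at once.

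Section \ref{sec:tools} collects the tools and defines the two families of noise. The theorems above are proved in Section \ref{sec:proofs}. Section \ref{sec:conc} verifies that the two families are concentrated, and Section \ref{sec:app} treats arbitrary estimators.

\section{Preliminary tools}\label{sec:tools}

The proof of Theorem \ref{thm:main}(i) will use only that $E$ is symmetric and
\begin{equation}\label{eq:quad}
\Prob(|u^\T Eu|>x)\le C_1e^{-x^2/2}\qquad\text{for all unit $u$ and all $x>0$.}
\end{equation}
This condition passes to $-E$ and to the compression of $E$ to any fixed subspace. For a rectangular matrix $M$, let $\tilde M:=\left(\begin{smallmatrix}0&M\\M^\T&0\end{smallmatrix}\right)$. Its nonzero eigenvalues are plus and minus the nonzero singular values of $M$. If $E$ is $C_1$-concentrated, then $\tilde E$ satisfies \eqref{eq:quad}: its quadratic form at a unit vector $(u,v)$ is $2u^\T Ev$, and $2\|u\|\|v\|\le1$. In particular, Theorem \ref{thm:main}(i) bounds $\sigma_1'$ in terms of $\Lambda(\tilde A)$ for every $A$.

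For symmetric $A$, $z>\lambda_1$ and $t>0$, write
\[ L_A(z,t):=\sum_k\log\Big(1+\frac t{z-\lambda_k}\Big). \]
The constraint in \eqref{eq:Lambda} is $L_A(z,t)\le t^2$.

\begin{lemma}\label{lem:Lambda}
\begin{enumerate}[(a)]
\item If $L_A(z,t)\le t^2+\eta t$ with $\eta\ge0$, then $\Lambda(A)\le z+t+\eta$.
\item The minimum in \eqref{eq:Lambda} is attained. At a minimizer we have $t\ge1$, and the numbers $\tau_k:=\frac12\log(1+t/(z-\lambda_k))$ satisfy
\begin{equation}\label{eq:stat}
\sum_k2\tau_k=t^2,\qquad\sum_k(e^{2\tau_k}-1)=2t^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $L_A(z,t)/t$ decreases in $t$. So in (a) we have $L_A(z,t+\eta)\le(t+\eta)^2$.

Along a minimizing sequence, $z$ and $t$ are bounded. The constraint implies $z-\lambda_1\ge t/(e^{t^2}-1)$, which keeps both $t$ and $z-\lambda_1$ away from zero. Hence a minimizer $(z,t)$ exists. Put $\Lambda=z+t$. For $0<s<\Lambda-\lambda_1$ we have
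\[ L_A(\Lambda-s,s)=-\sum_k\log\Big(1-\frac s{\Lambda-\lambda_k}\Big)\ge s^2, \]
since otherwise we could lower the first argument and keep the constraint. Equality therefore holds at $s=t$, and differentiating there gives $\sum_k(z-\lambda_k)^{-1}=2t$. This proves \eqref{eq:stat}. Finally, $2t^2=\sum_k(e^{2\tau_k}-1)\le e^{t^2}-1$, which forces $t\ge1$.
\end{proof}

For $\tau>0$ define
\[ J(\tau):=e^{2\tau}-1-2\tau,\qquad\alpha(\tau):=\frac{\tau}{\sinh\tau},\qquad\beta(\tau):=\frac{J(\tau)}{2\sinh\tau}, \]
and let $J(0):=0$. Since $4\sinh^2\tau-J(\tau)=e^{-2\tau}-1+2\tau\ge0$, we have
\begin{equation}\label{eq:ab}
\alpha+\beta=e^\tau,\qquad0<\alpha\le1,\qquad\beta^2\le J\le4\sinh^2\tau.
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\tau,\theta>0$ and $c=\max\{1,\alpha(\tau)+\theta\beta(\tau)\}$. Then $c^2-1-2\log c\le\theta^2J(\tau)$.
\end{lemma}

\begin{proof}
Let $G(c)=c^2-1-2\log c$ and $\xi=\sqrt G$ on $(1,\infty)$. The inequality $\xi''\le0$ is equivalent to $2GG''\le G'^2$. With $x=c^2$, this is the standard inequality $\log x\ge2(x-1)/(x+1)$ for $x\ge1$. So $\xi$ is concave. At the point $e^\tau$ we have $\xi^2=J(\tau)$ and $\xi/\xi'=2G/G'=\beta(\tau)$. If $c>1$, then $c=e^\tau+(\theta-1)\beta(\tau)$, and the tangent line at $e^\tau$ gives $\xi(c)\le\theta\xi(e^\tau)$. The case $c=1$ is trivial.
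\end{proof}

The next lemma selects the blocks. They must be large enough for the coordinates of a random unit vector to be nearly Gaussian, and small enough that rounding the eigenvalues inside them costs little.

\begin{lemma}\label{lem:blocks}
Let $t\ge1$ and $\tau_1\ge\dots\ge\tau_n>0$ satisfy \eqref{eq:stat}. There are $q\ge0$ disjoint sets $I_1,\dots,I_q\subset\{2,\dots,n\}$, of sizes $d_l+3$ with $d_l\ge1$, such that the numbers $\mu_l:=\min_{k\in I_l}\tau_k$ satisfy
\[ \sum_{l=1}^q\frac1{d_l}\le\frac1{30},\qquad0\le t^2-2\sum_{l=1}^qd_l\mu_l\le Ct. \]
\end{lemma}

\begin{proof}
Let $\phi(y)=\sqrt y+y^2$ and $d_l=\lceil90t\,\phi(l/t)\rceil$ for $l\ge1$. Then
\[ \sum_{l\ge1}\frac1{d_l}\le\frac1{90}\int_0^\infty\frac{dy}{\phi(y)}\le\frac1{30}. \]
Put $N_0=1$, $N_l=N_{l-1}+d_l+3$ and $I_l=\{N_{l-1}+1,\dots,N_l\}$. Let $q$ be the last index with $N_q\le n$. Set $\tau_k=0$ for $k>n$, and $\mu_l=\tau_{N_l}$ for all $l\ge0$. Since $\mu_l\le\tau_k\le\mu_{l-1}$ on $I_l$,
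\begin{equation}\label{eq:loss}
0\le\sum_k\tau_k-\sum_{l=1}^qd_l\mu_l\le(d_1+4)\tau_1+\sum_{l\ge1}(d_{l+1}-d_l+3)\mu_l.
\end{equation}

By \eqref{eq:stat} and monotonicity, $\tau_k\le\frac12\log(1+2t^2/k)$. As $d_1\le181\sqrt t$, the first term on the right of \eqref{eq:loss} is at most $Ct$. Also $N_l\ge30t^2(l/t)^3$, so $\mu_l\le g(l/t)$, where $g(y)=\frac12\log(1+y^{-3})$. For $l\ge1$,
\[ d_{l+1}-d_l+3\le t\int_{l/t}^{(l+1)/t}(90\phi'(y)+4)\,dy, \]
and $g(l/t)\le g(y/2)$ on this interval. The last sum in \eqref{eq:loss} is thus at most
\[ t\int_0^\infty(90\phi'(y)+4)\,g(y/2)\,dy, \]
and the integral converges.
\end{proof}

We now define the two families of noise. Both propositions are proved in Section \ref{sec:conc}.

\begin{proposition}\label{prop:sym}
Let $v$ be a unit vector. Let $H_1,\dots,H_q$ be mutually orthogonal subspaces of $v^\perp$, with $\dim H_l=d_l+3$, $d_l\ge1$ and $\sum_l1/d_l\le1/30$. Let $w_l$ be independent uniform unit vectors in $H_l$. Suppose that $t,\mu_1,\dots,\mu_q>0$ and $\rho\ge0$ satisfy $\rho^2+\sum_ld_lJ(\mu_l)=t^2$, and put
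\[ \mathbf a=\sum_l\sqrt{d_l}\,\alpha(\mu_l)w_l,\qquad\mathbf b=\rho v+\sum_l\sqrt{d_l}\,\beta(\mu_l)w_l,\qquad E=\frac{\mathbf a\mathbf b^\T+\mathbf b\mathbf a^\T}t. \]
Then $E$ is $2$-concentrated and $\|E\|\le2(\sum_ld_l)^{1/2}$.
\end{proposition}

We will test this noise on the vector $y:=\rho v+\sum_l2\sqrt{d_l}\sinh(\mu_l)w_l$. It satisfies $\mathbf a\cdot y=2\sum_ld_l\mu_l$ and $\mathbf b\cdot y=t^2$. Together with \eqref{eq:ab}, this gives
\begin{equation}\label{eq:test}
y^\T Ey=4t\sum_ld_l\mu_l,\qquad\|y\|\ge t.
\end{equation}

\begin{proposition}\label{prop:nonsym}
Let $u_1,v_1$ be unit vectors and let $N\ge3$. Let $w,w'$ be independent uniform unit vectors in fixed $N$-dimensional subspaces of $u_1^\perp$ and $v_1^\perp$, respectively. If $(b,d)\in\mathcal R$, then
\[ E=\sqrt{N-2}\,\big(b\,u_1w'^\T+b\,wv_1^\T+d\,ww'^\T\big) \]
is $1$-concentrated.
\end{proposition}

We finish with two deterministic lemmas. The first is a form of the Davis--Kahan $\tan2\theta$ theorem \cite{DK}.

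\begin{lemma}\label{lem:quarter}
Let $M$ be symmetric and $\dim V=j$. Suppose that the compressions $M_1,M_2$ of $M$ to $V,V^\perp$ satisfy $\lambda_{\min}(M_1)>\lambda_1(M_2)$. Then the span $V'$ of the first $j$ eigenvectors of $M$ has $\angle(V,V')<\pi/4$.
\end{lemma}

\begin{proof}
Shift $M$ so that $M_1\succ0\succ M_2$. By the minimax principle, $\lambda_j(M)>0>\lambda_{j+1}(M)$. With $Z=P_V-P_{V^\perp}$ we have $ZM+MZ=2(M_1\oplus(-M_2))\succ0$. Since $V'$ is $M$-invariant, the compressions $Z',M'$ to $V'$ satisfy $Z'M'+M'Z'\succ0$, and $M'\succ0$. Evaluating on the eigenvectors of $Z'$ shows that $Z'\succ0$. In other words, $\|P_Vy\|^2>1/2$ for every unit $y\in V'$.
\end{proof}

For the second, note that computing $I-X^\T X$ gives
\begin{equation}\label{eq:contraction}
X=\begin{pmatrix}0&b\\c&d\end{pmatrix}\text{ has }\|X\|\le1\iff|b|,|c|\le1\text{ and }d^2\le(1-b^2)(1-c^2).
\end{equation}

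\begin{lemma}\label{lem:two}
The set $\mathcal R$ contains $(0,\sqrt2\kappa)$ and $(1,\sqrt2)$, and $S(0)=\sqrt2\kappa$. If $s,d\ge0$ and $b,c\in[0,1]$ satisfy
\begin{equation}\label{eq:K}
d^2h^2\le(F(h)-b^2)(F(h)-c^2)\qquad\text{for all }h>0,
\end{equation}
then $X=\left(\begin{smallmatrix}s&b\\c&d\end{smallmatrix}\right)$ has $\|X\|\le S(s)$.
\end{lemma}

\begin{proof}
The minimum of $F(h)/h$ is attained at $h_1=\sqrt2h_0$ and equals $K:=\sqrt2\kappa=h_1+1/h_1$. So $(0,K)\in\mathcal R$ and $S\ge K$. Also $F(h)\ge2+h^2/2\ge1+\sqrt2h$, so $(1,\sqrt2)\in\mathcal R$.

Let $\bar b^2=(b^2+c^2)/2$. By \eqref{eq:K} and the arithmetic--geometric mean inequality, $(\bar b,d)\in\mathcal R$. Replacing $d$ by $\max\{d,\sqrt2\}$ preserves this and does not decrease $\|X\|$, so assume $d\ge\sqrt2$.

Suppose first that $sd>\bar b^2$. Then $X$ has the same Frobenius norm as $\bar X=\left(\begin{smallmatrix}s&\bar b\\\bar b&d\end{smallmatrix}\right)$, and $\det X\ge\det\bar X>0$. Hence $\|X\|\le\|\bar X\|\le S(s)$.

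If $sd\le\bar b^2$, then $\|X\|\le\|X\|_F\le d+\bar b^2/d$. For $d\ge h_1$ this is at most $d+\bar b^2/h_1\le F(h_1)/h_1=K$. For $\sqrt2\le d\le h_1$ it is at most $d+1/d\le K$. This case includes $s=0$, so $S(0)=K$.
\end{proof}

\section{Proof of Theorems \ref{thm:simple}, \ref{thm:main}, \ref{thm:gap}, \ref{thm:angle}, and \ref{thm:sing}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By \eqref{eq:quad}, for unit $u$ and $\theta\ge0$,
\begin{equation}\label{eq:mgf}
\E e^{\theta|u^\T Eu|}\le1+C_1\theta\int_0^\infty e^{\theta x-x^2/2}\,dx\le1+\sqrt{2\pi}\,C_1\theta e^{\theta^2/2}.
\end{equation}
For $g\in\R^n$ let
\[ f(g):=\tfrac12g^\T Eg-\tfrac18\|g\|^4-\log(1+2C_1\|g\|^2). \]
Taking $\theta=\|g\|^2/2$ in \eqref{eq:mgf} gives $\E e^{f(g)}\le1$.

Let $(z,t)$ be a minimizer in \eqref{eq:Lambda} and put $D=z+t-A$, so that $D\succ t$. Let $\nu_0$ be the Gaussian law $N(0,(D-t)^{-1})$, and fix $s\ge0$. By Fubini's theorem and Markov's inequality, $\int e^f\,d\nu_0\le e^s$ with probability at least $1-e^{-s}$. On this event, Jensen's inequality gives
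\begin{equation}\label{eq:DV}
\int f\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+s
\end{equation}
simultaneously for all nondegenerate Gaussian laws $\nu$. Here $\mathrm{KL}$ denotes relative entropy.

Let $T=\tr D^{-1}$. Since $x/(1+x)\le\log(1+x)$, we have $tT\le L_A(z,t)=t^2$. Hence $p:=2t-T$ satisfies $p\ge t\ge\max\{1,T\}$. Let $y$ be a unit top eigenvector of $A+E$, and take $\nu=N(\sqrt p\,y,D^{-1})$. Under $\nu$, the variable $\|g\|^2$ has mean $2t$ and variance
\[ 2\tr D^{-2}+4p\,y^\T D^{-1}y\le4(T+p)/t=8. \]
Using the concavity of the logarithm, we obtain
\[ 2\int f\,d\nu\ge p\,y^\T Ey+\tr(ED^{-1})-t^2-2-2\log(1+4C_1t). \]
On the other hand, the formula for the relative entropy of two Gaussian laws gives
\begin{align*}
2\,\mathrm{KL}(\nu\|\nu_0)&=\tr\big((D-t)D^{-1}\big)-n+p\,y^\T(D-t)y+L_A(z,t)\\
&=p\,y^\T Dy-t(T+p)+t^2=p\,y^\T Dy-t^2.
\end{align*}
The terms $t^2$ cancel in \eqref{eq:DV}. Dividing by $p$, we find
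\[ \lambda_1(A+E)-\Lambda(A)=y^\T(E-D)y\le|X|+2+2\log(1+4C_1)+2s, \]
where $X=\tr(ED^{-1})/T$.

The variable $X$ is a convex combination of quadratic forms of $E$ at fixed unit vectors. So $\E e^{|X|}\le1+5C_1$ by \eqref{eq:mgf}, and $|X|\le s+\log(1+5C_1)$ with probability at least $1-e^{-s}$. Now take $s=x/3-\log(1+5C_1)$. The total failure probability is at most $2e^{-s}\le12C_1e^{-x/3}$. If this $s$ is negative, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $z,t,\tau_k$ from Lemma \ref{lem:Lambda} and the blocks from Lemma \ref{lem:blocks}. Write $\Lambda=z+t$ and
\[ R:=t^2-2\sum_ld_l\mu_l\in[0,Ct]. \]
Let $\tau_k'=\mu_l$ for $d_l$ of the indices $k$ in each $I_l$, and $\tau_k'=0$ for all other $k$. Then $\tau_k'\le\tau_k$ and $\sum_k(\tau_k-\tau_k')=R/2$. By \eqref{eq:stat}, $\sum_kJ(\tau_k)=t^2$. Since $J$ is increasing and convex,
\[ \rho^2:=t^2-\sum_ld_lJ(\mu_l)=\sum_k\big(J(\tau_k)-J(\tau_k')\big) \]
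is nonnegative and satisfies
\begin{equation}\label{eq:rho}
\rho^2\le J'(\tau_1)\,\frac R2=\frac{tR}{z-\lambda_1}.
\end{equation}

Fix an orthonormal eigenbasis of $A$. Let $v$ be its first vector, and let $H_l$ be spanned by the vectors with indices in $I_l$. Let $E$ be the noise of Proposition \ref{prop:sym}, and let $y$ be its test vector. By \eqref{eq:test}, $y^\T Ey=2t^3-2tR$.

For $k\in I_l$ we have $\Lambda-\lambda_k=t/(1-e^{-2\tau_k})\le t/(1-e^{-2\mu_l})$. Also $4\sinh^2\mu/(1-e^{-2\mu})=e^{2\mu}-1$. Therefore
\begin{align*}
y^\T(\Lambda-A)y&\le\rho^2(z-\lambda_1)+t\Big(\rho^2+\sum_ld_l(e^{2\mu_l}-1)\Big)\\
&=\rho^2(z-\lambda_1)+t(2t^2-R)\le2t^3,
\end{align*}
where the last step is \eqref{eq:rho}. Thus $y^\T(A+E-\Lambda)y\ge-2tR$. As $\|y\|\ge t$, we conclude that $\lambda_1(A+E)\ge\Lambda-2R/t\ge\Lambda-C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Compress $\tilde A+\tilde E$ to the orthogonal complement of the first $j-1$ eigenvectors of $\tilde A$. The top eigenvalue of the result is at least $\sigma_j'$. The compression $B$ of $\tilde A$ has $r-j+1$ eigenvalues in $(0,\sigma_j]$, and the others are at most $0$. With $t=h_0\sqrt{r-j+1}$ and $z=\sigma_j+t/(e^{h_0^2}-1)$, we get $L_B(z,t)\le t^2+t(m+n)/\sigma_j$. Lemma \ref{lem:Lambda}(a) and Theorem \ref{thm:main}(i) give the upper bound.

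Let $E_0$ be the compression of $\tilde E$ to the span of the first $j$ eigenvectors of $\tilde A$. By the minimax principle, $\sigma_j'\ge\sigma_j-\lambda_1(-E_0)$. Theorem \ref{thm:main}(i) and Example \ref{ex:zero} give the lower bound.

For sharpness, Theorem \ref{thm:main}(ii) provides a symmetric $2$-concentrated $r\times r$ noise $E$ with $\lambda_1(E)\ge\kappa\sqrt r-C$ and $\|E\|\le2\sqrt r$. Take $A=3rI_r$ and let $r\to\infty$, using $E$ for $j=1$ and $-E$ for $j=r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For (i), apply Theorem \ref{thm:main}(i) to the compression of $-A-E$ to $V$ and to the compression of $A+E$ to $V^\perp$. If $C_0$ is large enough, the hypothesis of Lemma \ref{lem:quarter} holds with probability at least $1-\eps$.

For (ii), apply Theorem \ref{thm:main}(ii) to $-A|_V$ and to $A|_{V^\perp}$. If $\Delta_j\le-C$ with $C$ large enough, we obtain symmetric $2$-concentrated noises $E_1$ on $V$ and $E_2$ on $V^\perp$ with
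\begin{equation}\label{eq:cross}
\lambda_{\min}(A|_V+E_1)<\lambda_1(A|_{V^\perp}+E_2).
\end{equation}
Let $E=E_1\oplus E_2$. By Cauchy--Schwarz, a bilinear form of $E$ at unit vectors is bounded in absolute value by the larger of two such forms, one of $E_1$ and one of $E_2$. So $E$ is $4$-concentrated.

Let $y\in V$ and $y'\in V^\perp$ be eigenvectors of $A+E$ for the two sides of \eqref{eq:cross}. Either the right side exceeds $\lambda_j(A+E)$, and then $y'\in V'$, or the left side is less than $\lambda_j(A+E)$, and then $y\perp V'$. In both cases $\angle(V,V')=\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:angle}]
(i) Let $h$ attain the maximum in \eqref{eq:theta}. Put $t=h\sqrt r$ and $z=\sigma_2+t/(e^{h^2}-1)$. Then
\begin{equation}\label{eq:ratio}
\frac{\sigma_1-z}t\longrightarrow\frac1{\sin^22\vartheta(s)}>1.
\end{equation}
Let $x=(u_1,v_1)/\sqrt2$ and $x'=(u_1',v_1')/\sqrt2$ be the top eigenvectors of $\tilde A$ and $M=\tilde A+\tilde E$. Let $B=\tilde A-(\sigma_1-z+1)xx^\T$, which is $\tilde A$ with the eigenvalue $\sigma_1$ replaced by $z-1$. For large $n$ we have $\sigma_2\ge n/2$, so
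\[ L_B(z,t)\le\log(1+t)+t^2+2nt/\sigma_2\le t^2+5t. \]
Hence, with probability $1-o(1)$,
\[ B+\tilde E\preceq z+t+o(t),\qquad x^\T Mx=\sigma_1+o(t),\qquad\|E\|=O(\sqrt n). \]

The matrices $M$ and $B+\tilde E$ have the same compression to $x^\perp$. By \eqref{eq:ratio} and Lemma \ref{lem:quarter}, $\varphi:=\angle(x,x')<\pi/4$. The reflection about $x'$ commutes with $M$. So the unit vector $y=2(x\cdot x')x'-x$ satisfies $y^\T My=x^\T Mx$ and $x\cdot y=\cos2\varphi$. It follows that
\[ \sigma_1\le z+t+o(t)+(\sigma_1-z+1)\cos^22\varphi. \]
Thus $(\sigma_1-z)\sin^22\varphi\le t+o(t)$, and $\varphi\le\vartheta(s)+o(1)$ by \eqref{eq:ratio}.

Finally, let $\bar x=(u_1,-v_1)/\sqrt2$. Then $(\sigma_1+\sigma_1')\,\bar x\cdot x'=\bar x^\T\tilde Ex'$, so $\bar x\cdot x'=o(1)$. The inner products $u_1\cdot u_1'$ and $v_1\cdot v_1'$ equal $x\cdot x'\pm\bar x\cdot x'$, and (i) follows.

(ii) Write $A=U\Sigma W^\T$ with $\Sigma=\diag(\sigma_1,\sigma_2,\dots,\sigma_2)$ of size $r$. Let $0<h\le h_0$ and $d=r-4$. Let $E_0$ be the noise of Proposition \ref{prop:sym} on $\R^r$ with
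\[ v=e_1,\quad q=1,\quad H_1=e_1^\perp,\quad\mu_1=h^2/2,\quad t=h\sqrt d,\quad\rho^2=d(1+2h^2-e^{h^2}). \]
Then $E=UE_0W^\T$ is $2$-concentrated. Since $\|E_0\|\le2\sqrt r$, the matrix $\Sigma+E_0$ is positive definite for large $n$. So the left and right angles both equal the angle $\varphi$ between $e_1$ and the top eigenvector of $\Sigma+E_0$.

The matrix $\Sigma+E_0-\sigma_2$ vanishes on the orthogonal complement of $\{e_1,w_1\}$. In the basis $e_1,w_1$ it has the form $\left(\begin{smallmatrix}\delta&p\\p&p'\end{smallmatrix}\right)$, where $p$ is a positive multiple of $\rho$. Let $\omega=2\sqrt d\sinh(h^2/2)$ and $k=\rho/\omega$. The test vector is $\rho e_1+\omega w_1$, and $2t^2=\rho^2+\omega^2/(1-e^{-h^2})$. So \eqref{eq:test} reads
\begin{equation}\label{eq:k}
2kp+p'=\frac{2t^3}{\omega^2}=t\Big(k^2+1+\frac1{e^{h^2}-1}\Big).
\end{equation}

At $h=h_0$ we have $\rho=p=0$ and $p'=\kappa\sqrt d$. If $s<\kappa$, this choice gives $p'>\delta$ and $\varphi=\pi/2$.

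The right side of \eqref{eq:k} is continuous in $h$ and tends to infinity as $h\to0$. If $s>\kappa$, we can therefore choose $h<h_0$ so that it equals $\delta$. Then $\cot2\varphi=(\delta-p')/(2p)=k$, and
\[ \frac1{\sin^22\varphi}=1+k^2=\frac{\delta/\sqrt d}h-\frac1{e^{h^2}-1}\le\frac1{\sin^22\vartheta(\delta/\sqrt d)}. \]
Hence $\varphi\ge\vartheta(\delta/\sqrt d)=\vartheta(s)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
Let $U$ and $V$ be the column and row spaces of $A$, of dimension $r=o(n)$. If $A=0$, take arbitrary lines instead.

For (ii), let $(b,d)$ attain $S(\sigma_1/\sqrt n)$. Use Proposition \ref{prop:nonsym} with the subspaces $U^\perp$ and $V^\perp$, so that $N=n-r$. The compression of $A+E$ to the bases $u_1,w$ and $v_1,w'$ has norm $\sqrt n\,S(\sigma_1/\sqrt n)-o(\sqrt n)$.

For (i), we first record a consequence of Theorem \ref{thm:main}(i). Let $H$ be a symmetric $N\times N$ matrix satisfying \eqref{eq:quad}, let $W$ be a fixed subspace of dimension $1\le k=o(N)$, and fix $h>0$. Then, with probability $1-o(1)$,
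\begin{equation}\label{eq:twolevel}
\frac H{\sqrt N}\preceq hP_W+\frac h{1-e^{-h^2}}P_{W^\perp}+o(1).
\end{equation}
Indeed, put $t=h\sqrt N$, $z=t/(e^{h^2}-1)$ and $B=(z-\sqrt k)P_W$. Then $L_B(z,t)\le t^2+t\sqrt k$. So $B+H\preceq z+t+o(\sqrt N)$ with probability $1-o(1)$, which is \eqref{eq:twolevel}.

Consider all $2\times2$ matrices $X=(x_i^\T Ey_k/\sqrt n)_{i,k}$, where $x_1\in U$, $x_2\in U^\perp$, $y_1\in V$ and $y_2\in V^\perp$ are unit vectors. Apply \eqref{eq:twolevel} to $\tilde E$, with $W=U\oplus V$ and with $h/\sqrt2$ in place of $h$. Writing $D_h=\diag(h,F(h)/h)$, we get, uniformly in $X$,
\begin{equation}\label{eq:c1}
\|D_h^{-1/2}XD_h^{-1/2}\|\le1+o(1).
\end{equation}
Next apply \eqref{eq:twolevel} to the compressions of $\tilde E$ to $U\oplus\R^n$ and to $\R^n\oplus V$, with $W=U\oplus0$ and $W=0\oplus V$ respectively. Here $N=n+r$, and we get
\begin{equation}\label{eq:c2}
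X_{12}^2,\ X_{21}^2\le\frac{h^2}{1-e^{-h^2}}+o(1).
\end{equation}

Suppose a matrix satisfies \eqref{eq:c1} and \eqref{eq:c2} for all $h>0$ with no error terms. Letting $h\to0$ shows that it has the form $\left(\begin{smallmatrix}0&b\\c&d\end{smallmatrix}\right)$ with $|b|,|c|\le1$. By \eqref{eq:contraction}, it satisfies \eqref{eq:K}. Let $\mathcal K$ be the set of matrices with these two properties. By compactness, for each $\eta>0$, finitely many values of $h$ with small enough error terms force $X$ to lie within distance $\eta$ of $\mathcal K$. So with probability $1-o(1)$, every $X$ lies within $o(1)$ of $\mathcal K$.

By the minimax principle, $\sigma_j'\le x^\T(A+E)y$ for some unit vectors $x,y$, with $y$ orthogonal to the first $j-1$ right singular vectors of $A$. For these, $x^\T Ay\le\sigma_j\|P_Ux\|\|P_Vy\|$. Decomposing $x$ along $U,U^\perp$ and $y$ along $V,V^\perp$, we obtain
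\[ \frac{\sigma_j'}{\sqrt n}\le\max_{\mathcal K}\left\|\begin{pmatrix}\sigma_j/\sqrt n&|b|\\|c|&|d|\end{pmatrix}\right\|+o(1). \]
Lemma \ref{lem:two} completes the proof.
\end{proof}

\section{The concentration property of the examples}\label{sec:conc}

A coordinate of a uniform unit vector in $\R^N$ has density
\begin{equation}\label{eq:density}
\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\,(1-p^2)^{(N-3)/2},\qquad|p|<1.
\end{equation}
The constant in front is at most $\sqrt{(N-1)/(2\pi)}$, because $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$. We write $\bar\Phi$ for the upper tail of the standard normal law, and recall that $e^{x^2/2}\bar\Phi(x)$ is decreasing.

\begin{proof}[Proof of Proposition \ref{prop:sym}]
By \eqref{eq:ab}, $\|\mathbf a\|^2\le\sum_ld_l$ and $\|\mathbf b\|\le t$. This gives the bound on $\|E\|$.

Fix a unit vector $u$, a level $x>0$ and a sign. We claim that
\begin{equation}\label{eq:oneside}
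\Prob(\pm u^\T Eu>x)\le2e^{1/30}\,\bar\Phi(x).
\end{equation}
Let $\theta=x/t$ and $s=\theta\rho\le x$. Since
\[ 2x\,u^\T Eu=\big(u\cdot(\mathbf a+\theta\mathbf b)\big)^2-\big(u\cdot(\mathbf a-\theta\mathbf b)\big)^2, \]
the event in \eqref{eq:oneside} implies $Z^2>2x^2$, where $Z=u\cdot(\mathbf a\pm\theta\mathbf b)$.

Let $c_l=\max\{1,\alpha(\mu_l)+\theta\beta(\mu_l)\}$, so that $|\alpha(\mu_l)\pm\theta\beta(\mu_l)|\le c_l$. Then $Z$ has the law of
\[ \gamma_0s+\sum_{l\ge1}\gamma_lY_l,\qquad Y_l=c_l\sqrt{d_l}\,p_l. \]
Here the $\gamma_l$ are deterministic with $\sum_{l\ge0}\gamma_l^2\le1$, and the $p_l$ are independent, with density \eqref{eq:density} for $N=d_l+3$.

The inequality $\log y\le y-1$ at $y=c_l^2(1-p^2)$, followed by Lemma \ref{lem:tangent}, gives
\[ \log(1-p^2)\le c_l^2-1-2\log c_l-c_l^2p^2\le\theta^2J(\mu_l)-c_l^2p^2. \]
So the density of $Y_l$ is at most the standard normal density multiplied by
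\[ c_l^{-1}\sqrt{1+2/d_l}\;e^{\theta^2d_lJ(\mu_l)/2}\le e^{1/d_l}\,e^{\theta^2d_lJ(\mu_l)/2}. \]
Since $\theta^2\sum_ld_lJ(\mu_l)=x^2-s^2$, the product of these factors is at most $e^{1/30}e^{(x^2-s^2)/2}$.

If the $Y_l$ were independent standard normal variables, Cauchy--Schwarz would give $Z^2\le s^2+g^2$ with $g$ standard normal. Hence
\[ \Prob(Z^2>2x^2)\le e^{1/30}e^{(x^2-s^2)/2}\cdot2\bar\Phi\big(\sqrt{2x^2-s^2}\big)\le2e^{1/30}\,\bar\Phi(x), \]
where the last step uses $\sqrt{2x^2-s^2}\ge x$. This proves \eqref{eq:oneside}.

Now let $u,u'$ be unit vectors. By polarization, $u^\T Eu'$ is a convex combination of $e_+^\T Ee_+$ and $-e_-^\T Ee_-$, where $e_\pm$ are unit vectors along $u\pm u'$. Therefore
\[ \Prob(|u^\T Eu'|>x)\le8e^{1/30}\,\bar\Phi(x). \]
The bound \eqref{eq:bern} is trivial for $x\le x_0:=\sqrt{2\log2}$. For $x\ge x_0$ we have $\bar\Phi(x)\le2\bar\Phi(x_0)e^{-x^2/2}$. Since $\bar\Phi(x_0)<0.12$ and $8e^{1/30}\cdot0.12<1$, the bound \eqref{eq:bern} follows.
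\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonsym}]
Fix unit vectors $u,v$. Let $p$ and $q$ be the coordinates of $w$ and $w'$ along the projections of $u$ and $v$ onto the two subspaces, taking any direction if a projection vanishes. Then
\[ |u^\T Ev|\le\sqrt{N-2}\,\|X\|,\qquad X=\begin{pmatrix}0&bq\\bp&dpq\end{pmatrix}. \]
Define $h>0$ by $e^{-h^2}=(1-p^2)(1-q^2)$. We claim that $\|X\|\le h$ almost surely.

Since $b\le1$, we have $b|p|,b|q|\le h$. By \eqref{eq:contraction}, it remains to show that
\[ d^2h^2\le\frac{(h^2-b^2p^2)(h^2-b^2q^2)}{p^2q^2}=\frac{h^2\big(h^2-b^2(1-e^{-h^2})\big)}{p^2q^2}-b^2h^2+b^4. \]
The last numerator is nonnegative. For fixed $h$, the right side is therefore smallest when $|pq|$ is largest. As $(1-p^2)(1-q^2)\le(1-|pq|)^2$, this happens at $p^2=q^2=1-e^{-h^2/2}$. There the right side equals $(F(h)-b^2)^2$, which is at least $d^2h^2$ by the definition of $\mathcal R$. This proves the claim.

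By \eqref{eq:density}, the variable $-(N-2)\log(1-p^2)$ has density proportional to $e^{-y/2}(e^{y/(N-2)}-1)^{-1/2}$. The ratio of this density to the $\chi_1^2$ density is decreasing, so the variable is stochastically dominated by $\chi_1^2$. The same holds for $q$, independently. Thus $(N-2)h^2$ is dominated by $\chi_2^2$, and
\[ \Prob(|u^\T Ev|>x)\le\Prob(\chi_2^2>x^2)=e^{-x^2/2}.\qedhere \]
\end{proof}

\section{An application: The subspace recovery problem}\label{sec:app}

Theorem \ref{thm:gap} shows where the leading eigenspace of the observed matrix stops being reliable. One might hope to do better with another procedure, particularly if the spectrum of the signal is known.

Fix a symmetric matrix $A$ with $\lambda_j>\lambda_{j+1}$ and leading $j$-dimensional eigenspace $V$. We observe $Y=OAO^\T+E$. The orthogonal matrix $O$ is unknown. The noise $E$ is symmetric and $4$-concentrated, with an unknown law that may depend on $O$. An estimator is a measurable map $Y\mapsto\hat V(Y)$ into the $j$-dimensional subspaces, and it may use $A$. We say that it \emph{succeeds} if $\angle(\hat V(Y),OV)<\pi/4$.

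\begin{theorem}\label{thm:recovery}
In this setting, let $\Delta_j$ be given by \eqref{eq:Delta}. If $\Delta_j\ge C_0(\eps)$, the leading eigenspace of $Y$ succeeds with probability at least $1-\eps$, for every $O$ and every noise law. If $\Delta_j\le-C$, then for every estimator there are an $O$ and a noise law under which it succeeds with probability at most $1/2$.
\end{theorem}

For a rank one signal $\sigma vv^\T$ we have $\Delta_1=\sigma-\kappa-\kappa\sqrt{n-1}$, so the threshold is $\sigma=\kappa\sqrt n+O(1)$. The proof uses a Haar prior, a standard device for invariant problems; see for example \cite{Wahl}.

\begin{proof}
The first claim is Theorem \ref{thm:gap}(i). For the second, let $E_1,E_2$ be as in \eqref{eq:cross}. By continuity, there is a least $\zeta\in(0,1)$, depending on $E_1$ and $E_2$, such that
\[ \lambda_{\min}(A|_V+\zeta E_1)=\lambda_1(A|_{V^\perp}+\zeta E_2). \]
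The noise $E_*=\zeta(E_1\oplus E_2)$ is still $4$-concentrated. The matrix $M=A+E_*$ has unit eigenvectors $y\in V$ and $y'\in V^\perp$ with the same eigenvalue; choose them measurably. The reflection $Q$ in the hyperplane $(y-y')^\perp$ commutes with $M$ and exchanges $y$ and $y'$. So $\angle(V,QV)=\pi/2$.

Let $O$ be Haar distributed and independent of $M$, and let $Y=OMO^\T$. Given $M$, the matrix $OQ$ is also Haar distributed, and $(OQ)M(OQ)^\T=Y$. Hence the events
\[ \{\angle(\hat V(Y),OV)<\pi/4\}\qquad\text{and}\qquad\{\angle(\hat V(Y),OQV)<\pi/4\} \]
have the same probability. They are disjoint by the triangle inequality for the largest principal angle, so this probability is at most $1/2$. By Fubini's theorem, there is a fixed $O$ for which the estimator succeeds with probability at most $1/2$ under the noise $OE_*O^\T$.
\end{proof}

\end{document}
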